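# FedDither: Minimax Generalization from Client Fairness in Convex Federated Learning through Randomized Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning (FL) tries to equalize the losses of clients, and FedMABA argues that doing so also improves the generalization of the server model. We determine the size of this benefit for $N$ i.i.d. clients with bounded, convex, Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$. Suppose that the losses of an optimal model have standard deviation at most $\sigma\le1$ across clients. For $e^{-N}\le\delta\le1/8$, the minimax excess loss on unseen clients at confidence $1-\delta$ is, up to absolute constants,

$$\min\Big\{\frac1{\sqrt N},\ \sigma\sqrt{\frac dN}+\frac{\sqrt d}{N}\Big\}+\sigma\sqrt{\frac{\log(1/\delta)}N}+\frac{\log(1/\delta)}N .$$

Compared with the known guarantees for variance regularization, this removes the factors of $\log N$ and replaces $d/N$ by $\sqrt d/N$. The rate is attained by FedDither, a convex method that gives weight to a client when its loss exceeds a random threshold. If $\sigma$ is unknown, $\log(1/\delta)$ grows by $O(\log\log N)$. Methods that use only gradients gain nothing from fairness in the worst case. We also prove a corresponding regret bound for adversarially chosen clients that each participate once.

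## I. Introduction

In FL, a server trains one model with a sample of clients [2] and then deploys it to many others [3]. A common measure of fairness is the variance of the model's loss across clients [4]. Wang et al. [1] penalize this variance, pass to a convex surrogate, and optimize it with bandit-style weights. Their theoretical motivation is that smaller disparities should give better generalization. Their bound, however, is twice the largest empirical standard deviation over *all* models, plus a term of order $N^{-1/2}$. Even with no disparity, it does not improve on the usual rate for convex losses. This leaves the underlying question open: **if a good model is also fair, how many fewer clients are needed to match its performance?**

We answer this question for bounded convex Lipschitz losses. Our contributions are as follows.

1. We give the minimax rate for i.i.d. clients, jointly in the number of clients, the dimension, the disparity and the confidence. At constant confidence, a small excess loss $\varepsilon$ takes
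$$\Theta\big(\min\{1/\varepsilon^2,\ \sigma^2d/\varepsilon^2+\sqrt d/\varepsilon\}\big)$$
clients. So fairness improves the order of the error exactly when $\sigma\ll d^{-1/2}$ and $d\ll N$.
2. We attain this rate with FedDither, without assuming smoothness. The proof rests on one observation: the generalization gap of a client is proportional to the probability that it is pinned at its random threshold, and at most $d+1$ clients can be pinned at once.
3. We show that gradient-only methods stay at $N^{-1/2}$ even when $\sigma=0$. The variance-penalized objective of [1] and its surrogate can have minimizers with error of order $\min\{1,d/N\}$.
4. For $T$ adversarial clients, each returning one loss value and one subgradient, we obtain regret $O(\sqrt{dV\log T}+\sqrt d\log T)$. Here $V$ is a known bound on the total squared deviation of the comparator's losses.

## II. Related Work

**Fair federated learning** includes worst-case reweighting [5], powers of the losses [4], and penalties on the variance of losses [1] or of loss gaps [6]. We study what a small variance is worth statistically.

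**Variance regularization** was analyzed by Maurer and Pontil [7]. Duchi and Namkoong [8] made it convex through a $\chi^2$ robust objective, and Xu and Zeevi [9] refined the localization. In our setting the bound of [8] is of order $\sigma\sqrt{d\log N/N}+d\log N/N$ at constant confidence. Once $d\ge\sqrt N$, this is no better than the rate $N^{-1/2}$ of stochastic gradient descent [10]. For example, take $d=1/\varepsilon$ and $\sigma=\varepsilon^{3/4}$. These results then need order $\varepsilon^{-2}$ clients, whereas the correct order is $\varepsilon^{-3/2}$. To our knowledge the minimax rate was not known.

**Leave-one-out arguments** supply several of our tools. The stability of regularized minimizers is due to Bousquet and Elisseeff [11]. Counting active constraints is central to scenario optimization [12], and counting interpolated points to the analysis of quantile regression in [13]. Our passage to high probability adapts the forward and reverse martingales of Aden-Ali et al. [14]. The new step is to introduce random thresholds so that this count controls the expected *loss*, even when a constant fraction of the clients carry weight.

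**Online learning with variance bounds** was developed by Hazan and Kale [15] and by Steinhardt and Liang [16]. Our streaming method combines the optimistic second-order update of [16] with continuous exponential weights [17]. If all losses of the comparator equal a known value, a $\sqrt d$ dependence up to logarithms can also be deduced from nested convex body chasing [18].

## III. Preliminaries and Metrics

### A. Learning for Unseen Clients

A client is a random loss function $f$ with law $P$. The server has access to $N\ge3$ independent clients $f_1,\dots,f_N$ and wants to minimize $F(w)=\mathbb E f(w)$ over $w\in\mathcal W$. The excess loss of $w$ is $F(w)-\min F$.

**Assumption 1 (Convex Bounded Losses).** The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball in $\mathbb R^d$. Every loss $f:\mathcal W\to[-1,1]$ is convex and $1$-Lipschitz.

For radius $R$, Lipschitz constant $G$ and $|f|\le M$, divide models by $R$ and losses by $\max\{M,GR\}$. The function $f$ may be a client's empirical loss, in which case its randomness includes the local data. Throughout, $C$ and $c_0$ denote positive absolute constants.

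### B. Fairness Metric

**Definition 1 (Disparity).** The disparity of a model is $\sigma(w)=\sqrt{\operatorname{Var}f(w)}\in[0,1]$.

This is the population form of the metric in [1], [4]. Our rates are expressed through

$$r(\sigma,L)=\min\Big\{\frac1{\sqrt N},\ \sigma\sqrt{\frac dN}+\frac{\sqrt d}N\Big\}+\sigma\sqrt{\frac LN}+\frac LN. \tag{1}$$

### C. Our Objective

For $\tau>0$, let $H$ be the Huber function:

$$H(x)=\begin{cases}x^2/(2\tau),&|x|\le\tau,\\ |x|-\tau/2,&|x|>\tau.\end{cases}$$

We learn a model together with a common loss level $c$. Write $u=(w,c)\in\mathcal U=\mathcal W\times[-1,1]$ and

$$J_\tau(u)=F(w)+\tfrac12\,\mathbb E\,H\big(f(w)-c\big). \tag{2}$$

The map $x\mapsto x+H(x)/2$ is convex and increasing, so $J_\tau$ is convex. An upper bound on $J_\tau$ controls both the mean loss and its spread on unseen clients.

## IV. FedDither: Randomized Allocation and Aggregation Method

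This section gives the algorithms and their guarantees. All proofs are in the Appendix.

### A. Allocation and Aggregation

**Algorithm 1 (FedDither).** The inputs are $\tau,\gamma>0$. Let $n=\lfloor N/3\rfloor$.

1. Each client $i\le2n$ independently draws $\theta_i$ uniformly from $[-\tau,\tau]$ and keeps it fixed.
2. For $t=n+1,\dots,2n$, compute
$$u_t=(w_t,c_t)=\arg\min_{u\in\mathcal U}\Big\{tc+2\sum_{i<t}\big(f_i(w)-c-\theta_i\big)_++\frac2\gamma\|u\|^2\Big\}. \tag{3}$$
3. Output $\bar u=(\bar w,\bar c)=\frac1n\sum_{t=n+1}^{2n}u_t$.

The remaining clients are used only for validation when $\sigma$ is unknown.

**Remark 1.** Problem (3) is strongly convex. In a subgradient step, client $i$ has weight $2$ if its loss exceeds $c+\theta_i$, and weight $0$ otherwise. The objective is a sum over clients, so a uniformly sampled cohort gives an unbiased subgradient. We analyze exact minimizers. Computing each within distance $\epsilon$ changes $J_\tau(\bar u)$ by at most $2\epsilon$.

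### B. Generalization from Low Disparity

**Theorem 1 (Oracle Inequality).** Let Assumption 1 hold, and fix $w\in\mathcal W$ and $L\ge1$. With probability at least $1-4e^{-L}$,

$$J_\tau(\bar u)\le F(w)+\frac{\sigma(w)^2}\tau+\frac4{\gamma n}+\frac{520(\tau+1)L}n+\Delta, \tag{4}$$

where $\Delta=3\gamma/2$. If $\tau\ge48\gamma$, one may instead take $\Delta=6\tau(d+1)/n$.

**Remark 2.** The first value of $\Delta$ is the usual stability term. With $\tau=48\gamma$, the second multiplies it by a factor of order $d/n$. This allows much weaker regularization, which is the source of the term $\sqrt d/N$.

For a disparity level $\sigma$, we use one of two tunings:

$$\text{(A)}\quad \tau=\sqrt{\frac{n\sigma^2+1}{d+L}},\ \ \gamma=\frac\tau{48};\qquad\qquad \text{(B)}\quad \tau=\sqrt{\frac{n\sigma^2+1}{L}},\ \ \gamma=\frac1{\sqrt n}.$$

**Corollary 1 (Generalization and Fairness).** Let Assumption 1 hold and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.

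(a) *Known disparity.* Let $\sigma\in[0,1]$ and $L=\log(4/\delta)$. Use (B) if the first entry attains the minimum in (1), and (A) otherwise. Then
$$F(\bar w)\le\inf\{F(w):\sigma(w)\le\sigma\}+C\,r(\sigma,L).$$

(b) *Unknown disparity.* Let $m=2(1+\lceil\log_2n\rceil)$ and $L=\log(4m/\delta)$. Validation among $m$ runs of Algorithm 1 gives a model $\hat w$ with
$$F(\hat w)\le\min_{w\in\mathcal W}\big\{F(w)+C\,r(\sigma(w),L)\big\}.$$

(c) *Fairness on unseen clients.* Suppose a minimizer of $F$ has disparity at most $\sigma$. With tuning (A) and $L=\log(4/\delta)$, a fresh client $f$ satisfies
$$\mathbb E_f\min\{(f(\bar w)-\bar c)^2,\tau^2\}\le C(\sigma^2+L/N).$$

### C. Convergence with One Contact per Client

Solving (3) requires repeated contact with the clients. We now allow only one contact and drop the i.i.d. assumption. In round $t\le T$, the server announces $w_t$. An arbitrary client returns $f_t(w_t)$ and a subgradient $g_t$ at $w_t$ with $\|g_t\|\le1$. Define

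$$\tilde x_t(u)=f_t(w_t)+\langle g_t,w-w_t\rangle-c,\qquad \psi(x)=x+H(x).$$

**Algorithm 2 (Streaming Variant).** The inputs are $T\ge2$ and $\tau>0$. Set $\eta=1/(2\tau)$ and $\nu^2=\tau^2/(1024\log T)$. In round $t$, let $(w_t,c_t)$ be the mean of the distribution on $\mathcal U$ with density

$$\pi_t(u)\propto\exp\Big(-\eta\Big[tc+\sum_{s<t}\psi(\tilde x_s(u))\Big]-\frac{\|u\|^2}{2\nu^2}\Big).$$

**Theorem 2 (Regret against Fair Models).** Let the losses satisfy Assumption 1, and put $V_T(w)=\min_c\sum_{t\le T}(f_t(w)-c)^2$. For every sequence of clients and every $w\in\mathcal W$, Algorithm 2 satisfies

$$\sum_{t\le T}\big(f_t(w_t)-f_t(w)\big)\le\frac{V_T(w)}{2\tau}+\frac{2048\log T}\tau+2\tau\big((d+1)\log T+7\big)+10 .$$

Given $V\ge0$, the choice $\tau^2=(V+\log T)/(d\log T)$ yields regret at most $C(\sqrt{dV\log T}+\sqrt d\log T)$ against every $w$ with $V_T(w)\le V$.

**Remark 3.** For i.i.d. clients, $\mathbb EV_T(w)\le T\sigma(w)^2$. Take $V=T\sigma^2$ and average the iterates. The expected loss then exceeds that of any model with disparity at most $\sigma$ by $O(\sigma\sqrt{d\log T/T}+\sqrt d\log T/T)$. The cost to the server is computing the mean of a log-concave distribution in each round.

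## V. Optimality and Comparison with Baselines

Here $\mathcal W$ is the unit ball. A learner may be randomized, may know $\sigma$, and sees the entire functions $f_1,\dots,f_N$. It outputs a point of $\mathcal W$.

**Theorem 3 (Matching Lower Bound).** Let $d\ge1$, $\sigma\in[0,1]$ and $\delta\le1/8$, with $L=\log(1/\delta)\le N$. For every learner there is a law $P$ satisfying Assumption 1 such that a minimizer of $F$ has disparity at most $\sigma$, and the learner's excess loss is at least $c_0\,r(\sigma,L)$ with probability greater than $\delta$.

Together with Corollary 1(a), this proves the minimax rate in the abstract.

Call a learner *level-blind* if the law of its output is unchanged when a separate constant is added to each client's loss. Every gradient-only method, including FedAvg, is level-blind.

**Theorem 4 (Limits of the Baselines).** Each statement below holds for some law that satisfies Assumption 1 and has an optimal model of disparity zero.

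(a) Fix a level-blind learner, and let $\delta,L$ be as in Theorem 3. Its excess loss is at least $c_0\sqrt{L/N}$ with probability greater than $\delta$, even for $d=1$.

(b) With probability at least $1-1/e$, some model has excess loss $\min\{1/4,d/(32N)\}$ and globally minimizes all of the following objectives:

- the empirical mean plus any nonnegative multiple of the empirical variance or standard deviation;
- $\sup_{p\in\mathcal P}\sum_ip_if_i(w)$, for any nonempty set $\mathcal P$ of probability vectors.

**Remark 4.** Part (b) uses a construction of Feldman [19]. It covers the objective and the KL surrogate of [1], as well as the $\chi^2$ surrogate of [8]. An analysis valid for all minimizers of these objectives therefore cannot reach the rate (1).

Table I lists the resulting numbers of clients.

*Table I. Clients needed for a small excess loss $\varepsilon$ at constant confidence.*

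| Method | Sufficient | Necessary |
|---|---|---|
| Level-blind learners | $O(1/\varepsilon^2)$ [10] | $\Omega(1/\varepsilon^2)$ |
| $\chi^2$ surrogate, arbitrary minimizer | $\tilde O(\sigma^2d/\varepsilon^2+d/\varepsilon)$ [8] | $\Omega(d/\varepsilon)$ |
| FedDither | $O(\min\{1/\varepsilon^2,\ \sigma^2d/\varepsilon^2+\sqrt d/\varepsilon\})$ | Same order, for every learner |

## VI. Conclusion and Future Works

For bounded convex Lipschitz losses, low disparity improves generalization, and (1) gives the exact order of the improvement. The gain requires the server to use loss values, and random thresholds suffice to obtain all of it. We have not optimized constants or the communication cost of Algorithm 1, and the results do not cover nonconvex models. It remains open whether the logarithms in Theorem 2 and the $\log\log N$ cost of adaptation can be removed.

## Appendix

We use the following elementary facts. The function $H$ is nonnegative, convex and $1$-Lipschitz. For $\theta$ uniform on $[-\tau,\tau]$,

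$$\mathbb E_\theta\,2(x-\theta)_+=x+H(x)+\tau/2. \tag{5}$$

Moreover,

$$\min\{x^2,\tau^2\}\le2\tau H(x)\le x^2,\qquad\text{and}\qquad x^2\le2(\tau+2)H(x)\ \text{ for }|x|\le2. \tag{6}$$

### A. Counting Pinned Clients

Put $x_i(u)=f_i(w)-c$. This function is convex and $\sqrt2$-Lipschitz, with values in $[-2,2]$. Define $u_{2n+1}$ by (3) as well. Fix $t\in\{n+1,\dots,2n\}$ and let

$$Q(u)=tc+2\sum_{i\le t}(x_i(u)-\theta_i)_++\frac2\gamma\|u\|^2,\qquad Q_i=Q-2(x_i-\theta_i)_+ .$$

Let $\hat u$, $u_i^-$ and $u_i^+$ be the minimizers over $\mathcal U$ of $Q$, $Q_i$ and $Q_i+2x_i$, respectively. Set

$$a_{t,i}=x_i(u_i^+),\qquad b_{t,i}=x_i(u_i^-).$$

Neither number depends on $\theta_i$. Note that $Q_t$ is the objective in (3), so $b_{t,t}=x_t(u_t)$.

**Lemma 1.**

(i) $0\le b_{t,i}-a_{t,i}\le\gamma$.

(ii) Almost surely, at most $d+1$ indices $i\le t$ satisfy $a_{t,i}\le\theta_i\le b_{t,i}$.

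(iii) For every $u^\circ=(w^\circ,c^\circ)\in\mathcal U$,
$$\frac2t\sum_{i\le t}\big[(a_{t,i}-\theta_i)_+-(x_i(u^\circ)-\theta_i)_+\big]\le c^\circ-c_{t+1}+\frac4{\gamma t}.$$

*Proof.* Write $a_i,b_i$ for $a_{t,i},b_{t,i}$.

(i) Both $Q_i$ and $Q_i+2x_i$ are $(4/\gamma)$-strongly convex. Adding their optimality inequalities gives
$$(4/\gamma)\|u_i^+-u_i^-\|^2\le2(b_i-a_i).$$
Hence $b_i\ge a_i$, and $(b_i-a_i)^2\le2\|u_i^+-u_i^-\|^2\le\gamma(b_i-a_i)$.

(ii) We have $Q=\max\{Q_i,\ Q_i+2x_i-2\theta_i\}$. If $x_i(\hat u)>\theta_i$, then $\hat u$ is a local minimizer of the second function. By convexity $\hat u=u_i^+$, so $a_i>\theta_i$. Likewise, $x_i(\hat u)<\theta_i$ forces $\hat u=u_i^-$ and $b_i<\theta_i$. Thus $\theta_i\in[a_i,b_i]$ implies $x_i(\hat u)=\theta_i$.

Now condition on the losses and take a set $I$ of $d+2$ indices. The set $\{(x_i(u))_{i\in I}:u\in\mathcal U\}$ is a Lipschitz image of a subset of $\mathbb R^{d+1}$, so it has measure zero in $\mathbb R^{d+2}$. The vector $(\theta_i)_{i\in I}$ has a density and almost surely avoids it. A union bound over $I$ proves (ii).

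(iii) If $a_i>\theta_i$, then $Q$ agrees at $u_i^+$ with its minorant $Q_i+2x_i-2\theta_i$, which is minimized there. So $\hat u=u_i^+$ in this case. Hence $(a_i-\theta_i)_+\le(x_i(\hat u)-\theta_i)_+$ for all $i$.

Since $Q(\hat u)\le Q(u^\circ)$ and $\|u^\circ\|^2\le2$, the claim holds with the level $\hat c$ of $\hat u$ in place of $c_{t+1}$. Finally, $u_{t+1}$ minimizes $Q(u)+c$. Adding the optimality inequalities of $u_{t+1}$ and $\hat u$ gives $c_{t+1}\le\hat c$. ∎

### B. From Leave-One-Out Averages to Unseen Clients

In this subsection and the next, sums and products over $t$ run from $n+1$ to $2n$.

**Lemma 2.** Let $\xi_1,\dots,\xi_{2n}$ be i.i.d. Let $Y_t=y_t(\xi_1,\dots,\xi_t)$, where $y_t$ is symmetric in its first $t-1$ arguments and $|y_t|\le M$. Let $\bar Y_t$ be the average of $y_t$ over the $t$ choices of which of $\xi_1,\dots,\xi_t$ comes last. For $0<\rho\le1/(2M)$, with probability at least $1-2e^{-L}$,

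$$\sum_t\mathbb E_{t-1}\big[Y_t-2\rho Y_t^2\big]\le\sum_t\bar Y_t+\frac{2L}\rho,$$

where $\mathbb E_{t-1}$ conditions on $\xi_1,\dots,\xi_{t-1}$.

*Proof.* Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $\xi_1,\dots,\xi_t$. These fields decrease in $t$, and $\mathbb E[Y_t\mid\mathcal G_t]=\bar Y_t$. For $s>t$, both $Y_s$ and $\bar Y_s$ are $\mathcal G_t$-measurable. Conditioning on $\mathcal G_{n+1},\mathcal G_{n+2},\dots$ in turn gives the first identity below. Conditioning in the usual filtration gives the second:

$$\mathbb E\prod_t\frac{1+\rho Y_t}{1+\rho\bar Y_t}=1,\qquad \mathbb E\prod_t\frac{(1+\rho Y_t)^{-1}}{\mathbb E_{t-1}(1+\rho Y_t)^{-1}}=1.$$

Apply Markov's inequality to each product. Use $\log(1+y)\le y$, together with $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. With probability at least $1-2e^{-L}$, both

$$\sum_t\log(1+\rho Y_t)\le\rho\sum_t\bar Y_t+L$$

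and

$$-\sum_t\log(1+\rho Y_t)\le-\rho\sum_t\mathbb E_{t-1}[Y_t-2\rho Y_t^2]+L$$

hold. Add them and divide by $\rho$. ∎

### C. Proof of Theorem 1

Take $\xi_i=(f_i,\theta_i)$ and $u^\circ=(w,F(w))$. Abbreviate $a_t=a_{t,t}$, $b_t=b_{t,t}$, $x_t^\circ=x_t(u^\circ)$ and $\sigma=\sigma(w)$. Then $\mathbb E_{t-1}x_t^\circ=0$ and $\mathbb E_{t-1}(x_t^\circ)^2=\sigma^2$. Both $a_t$ and $b_t$ are symmetric in $\xi_1,\dots,\xi_{t-1}$.

*Step 1: pinned clients are rare.* Let $K_t=\mathbf 1\{a_t\le\theta_t\le b_t\}$. Lemma 1(ii) gives $\bar K_t\le(d+1)/t$. Since $\sum_t1/t\le1$, Lemma 2 with $\rho=1/4$ yields

$$\sum_t\mathbb E_{t-1}K_t\le2(d+1)+16L. \tag{7}$$

*Step 2: the in-sample values $a_t$.* Let $D_t=2(a_t-\theta_t)_+-2(x_t^\circ-\theta_t)_+$, so that $|D_t|\le2|a_t-x_t^\circ|\le8$. Lemma 1(iii) and $c_{n+1}-c_{2n+1}\le2$ give

$$\sum_t\bar D_t\le nF(w)-\sum_tc_t+2+\frac4\gamma.$$

Since $a_t$ does not depend on $\theta_t$, (5) and (6) give

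$$\mathbb E_{t-1}D_t\ge\mathbb E_{t-1}[a_t+H(a_t)]-\frac{\sigma^2}{2\tau}.$$

For $\rho=1/(128(\tau+2))$, (6) also gives

$$2\rho D_t^2\le16\rho\big(a_t^2+(x_t^\circ)^2\big)\le\frac{H(a_t)}4+\frac{(x_t^\circ)^2}{8\tau}.$$

Lemma 2 now yields

$$\sum_t\Big(c_t+\mathbb E_{t-1}\big[a_t+\tfrac34H(a_t)\big]\Big)\le nF(w)+\frac{n\sigma^2}\tau+2+\frac4\gamma+256(\tau+2)L. \tag{8}$$

Inequalities (7) and (8) hold together with probability at least $1-4e^{-L}$.

*Step 3: from $a_t$ to $b_t$.* The point $u_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and $b_t=f_t(w_t)-c_t$. Hence

$$J_\tau(u_t)=c_t+\mathbb E_{t-1}\big[b_t+\tfrac12H(b_t)\big]\le c_t+\mathbb E_{t-1}\big[a_t+\tfrac12H(a_t)+\tfrac32(b_t-a_t)\big]. \tag{9}$$

Convexity gives $nJ_\tau(\bar u)\le\sum_tJ_\tau(u_t)$. Combining this with (8), (9) and $b_t-a_t\le\gamma$ proves (4) with $\Delta=3\gamma/2$.

Now suppose $\tau\ge48\gamma$. There are two cases.

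- If $|a_t|\le\tau/2$, then $[a_t,b_t]\subset[-\tau,\tau]$. This interval does not depend on $\theta_t$, so $b_t-a_t=2\tau\,\mathbb E_{\theta_t}K_t$.
- If $|a_t|>\tau/2$, then $H(a_t)\ge\tau/8$. So $\frac32(b_t-a_t)\le\tau/32\le H(a_t)/4$.

In both cases,

$$\tfrac32(b_t-a_t)\le3\tau\,\mathbb E_{\theta_t}K_t+\tfrac14H(a_t).$$

Insert this into (9) and apply (7). Then $nJ_\tau(\bar u)$ is at most the right side of (8) plus $6\tau(d+1)+48\tau L$. Since $2+256(\tau+2)L+48\tau L\le520(\tau+1)L$, the second form of (4) follows. ∎

### D. Proof of Corollary 1

Let $\sigma(w)\le\sigma$. Under tuning (A), Theorem 1 gives

$$J_\tau(\bar u)-F(w)\le C\Big(\frac{\sigma^2+1/n}\tau+\frac{\tau(d+L)}n+\frac Ln\Big)\le C\Big(\sigma\sqrt{\frac{d+L}n}+\frac{\sqrt d+L}n\Big). \tag{10}$$

Under tuning (B), it gives

$$J_\tau(\bar u)-F(w)\le C\Big(\frac1{\sqrt n}+\sigma\sqrt{\frac Ln}+\frac Ln\Big). \tag{11}$$

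(a) Apply (10) or (11) to a minimizer of $F$ on the compact set $\{w:\sigma(w)\le\sigma\}$. There is nothing to prove if this set is empty. Then use $F(\bar w)\le J_\tau(\bar u)$ and $n\ge N/5$.

(b) Run both tunings for each guess $s\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. For run $j$, denote the output by $(\bar w_j,\bar c_j)$, the width by $\tau_j$ and the Huber function by $H_j$. On $n$ unused clients, let $\hat Z_j$ be the empirical mean of

$$Z_j=f(\bar w_j)+\tfrac14H_j(f(\bar w_j)-\bar c_j).$$

Select the run that minimizes $\hat Z_j+e_j$, where $e_j=10(\tau_j+2)L/n$.

Condition on the runs and put $h_j=\mathbb EH_j(f(\bar w_j)-\bar c_j)$. We have $|Z_j-\bar c_j|\le\frac54|f(\bar w_j)-\bar c_j|$. Thus $|Z_j-\mathbb EZ_j|\le5$, and $\operatorname{Var}Z_j\le4(\tau_j+2)h_j$ by (6). By Bernstein's inequality, with probability at least $1-2me^{-L}$, every $j$ satisfies

$$|\hat Z_j-\mathbb EZ_j|\le\sqrt{\frac{8(\tau_j+2)h_jL}n}+\frac{10L}{3n}\le\frac{h_j}4+e_j.$$

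Since $\mathbb EZ_j=F(\bar w_j)+h_j/4$, it follows that

$$F(\bar w_j)\le\hat Z_j+e_j\le J_{\tau_j}(\bar w_j,\bar c_j)+2e_j.$$

Therefore $F(\hat w)\le\min_j\{J_{\tau_j}(\bar w_j,\bar c_j)+2e_j\}$.

Fix any $w$. Some guess satisfies $\sigma(w)\le s\le\max\{2\sigma(w),1/n\}$, and then $r(s,L)\le Cr(\sigma(w),L)$. For this guess, take the run whose tuning is prescribed in (a). It has $e_j\le Cr(s,L)$, and it satisfies (10) or (11) with probability at least $1-4e^{-L}$. So $F(\hat w)\le F(w)+Cr(\sigma(w),L)$, except with probability at most $(2m+4)e^{-L}\le\delta$. The right side is deterministic, so we may take $w$ to minimize it.

(c) Let $w$ be the given minimizer of $F$. By (2) and (6), the truncated second moment is at most $4\tau(J_\tau(\bar u)-F(w))$. By the first bound in (10), this is at most

$$C\Big(\sigma^2+\frac1n+\frac{\tau^2(d+L)}n+\frac{\tau L}n\Big).$$

Use $2\tau\le\tau^2+1$ and $\tau^2(d+L)=n\sigma^2+1$ to finish. ∎

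### E. Proof of Theorem 2

Integrals are taken against the uniform probability measure on $\mathcal U$ within its affine hull.

*Step 1: one round.* Draw $u\sim\pi_t$. Put $X=\tilde x_t(u)$, $\mu=\mathbb EX=f_t(w_t)-c_t$ and $Y=X-\mu$. We claim that

$$\mathbb Ee^{-\eta\psi(X)}\le e^{-\eta\mu}(1+7/T). \tag{12}$$

The Brascamp–Lieb inequality [20] gives $\operatorname{Var}\langle v,u\rangle\le\nu^2\|v\|^2$ for any density on a convex set whose negative logarithm is $\nu^{-2}$-strongly convex. It applies to $\pi_t$ and to all its linear exponential tilts. The gradient of $\tilde x_t$ has squared norm at most $2$. Hence the second derivative of $s\mapsto\log\mathbb Ee^{sY}$ is at most $2\nu^2$, and $\mathbb Ee^{sY}\le e^{s^2\nu^2}$ for all real $s$. Taking $s=\tau/(32\nu^2)\ge\eta$ gives

$$\mathbb E\big[e^{\eta|Y|}\mathbf 1\{|Y|>\tau/16\}\big]\le2e^{s^2\nu^2-(s-\eta)\tau/16}=\frac{2e^{1/32}}T. \tag{13}$$

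Set $\beta=\eta e^{\eta\mu}$ if $|\mu|\le\tau/2$, and $\beta=0$ otherwise. Then $0\le\beta\le2\eta$. We check the pointwise inequality

$$e^{-\eta(Y+H(X))}\le1-\beta Y+3e^{\eta|Y|}\mathbf 1\{|Y|>\tau/16\}. \tag{14}$$

- If $|Y|>\tau/16$, it follows from $H\ge0$ and $\beta Y\le2e^{\eta|Y|}$.
- If $|Y|\le\tau/16$ and $|\mu|>\tau/2$, then $H(X)\ge H(7\tau/16)\ge\tau/16$. So the left side is at most $1$.
- If $|Y|\le\tau/16$ and $|\mu|\le\tau/2$, then $\eta H(X)=(\eta X)^2$ and $|\eta X|\le1/2$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, the left side is at most $e^{\eta\mu}(1-\eta\mu-\eta Y)\le1-\beta Y$.

Taking expectations in (14) and using (13) proves (12).

*Step 2: the potential.* For $0\le t\le T$, define

$$\Phi_t=\int\exp\Big(-\eta\sum_{s\le t}\big[c+\psi(\tilde x_s(u))\big]-\frac{\|u\|^2}{2\nu^2}\Big)du.$$

The definition of $\pi_t$, (12) and Jensen's inequality give

$$\frac{\Phi_t}{\Phi_{t-1}}=\frac{\mathbb E_{\pi_t}e^{-\eta\psi(X)}}{\mathbb E_{\pi_t}e^{\eta c}}\le e^{-\eta f_t(w_t)}(1+7/T).$$

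As $\Phi_0\le1$, we obtain $\log\Phi_T\le7-\eta\sum_tf_t(w_t)$.

*Step 3: the comparator.* Let $u^\circ=(w,\frac1T\sum_tf_t(w))$ and $\phi_t(u)=c+\psi(\tilde x_t(u))$. The linearization of $f_t$ lies below $f_t$, and $\psi$ is nondecreasing. With (6), this gives

$$\sum_t\phi_t(u^\circ)\le\sum_tf_t(w)+\frac{V_T(w)}{2\tau}.$$

Each $\phi_t$ is convex with values in $[-3,7]$. So $\sum_t\phi_t\le\sum_t\phi_t(u^\circ)+10$ on the set $(1-1/T)u^\circ+\mathcal U/T$, whose measure is at least $T^{-(d+1)}$. Therefore

$$\log\Phi_T\ge-(d+1)\log T-\frac1{\nu^2}-\eta\Big(\sum_tf_t(w)+\frac{V_T(w)}{2\tau}+10\Big).$$

Compare the two bounds on $\log\Phi_T$ and multiply by $1/\eta=2\tau$. ∎

### F. Proof of Theorem 3

We apply the methods of Assouad and Le Cam [21] to one family of laws. Fix an integer $k\le d$, numbers $A\in[0,1/2]$ and $p,\beta\in(0,1]$, and a hidden vector $s\in\{\pm1\}^k$. With probability $1-p$, the client has $f=0$. Otherwise, draw $j$ uniformly from $\{1,\dots,k\}$ and a sign $z$ with mean $\beta s_j$, and set

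$$f(w)=A\big(k^{-1/2}-zw_j\big).$$

Assumption 1 holds, and $w^*=(s/\sqrt k,0)$ minimizes $F$. If $\beta=1$, then $f(w^*)=0$ always, so $\sigma(w^*)=0$. If $p=1$, then $\sigma(w^*)\le A/\sqrt k$.

Let $\varphi(w)$ be the fraction of indices $j\le k$ with $s_jw_j\le0$. For $\|w\|\le1$,

$$F(w)-F(w^*)=\frac{Ap\beta}{\sqrt k}\big(1-\langle w^*,w\rangle\big)\ge\frac{Ap\beta}{2\sqrt k}\|w-w^*\|^2\ge\frac{Ap\beta}{2\sqrt k}\varphi(w). \tag{15}$$

Consider two hidden vectors that differ in one sign. Their one-client laws have Hellinger affinity at least

$$1-\frac pk\big(1-\sqrt{1-\beta^2}\big)\ge1-\frac{p\beta^2}k.$$

Affinity is multiplicative over independent samples, and $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$. So for uniformly random $s$, any learner $\hat w$ satisfies

$$\mathbb E\varphi(\hat w)\ge\tfrac14\big(1-p\beta^2/k\big)^{2N}. \tag{16}$$

*Dimension terms.* Let $k=\min\{d,N\}$ and $p\beta^2=k/(8N)$. Then $\mathbb E\varphi\ge3/16$, so $\Pr(\varphi\ge1/16)\ge2/15>\delta$. By (15), for some $s$ the excess loss is at least $Ap\beta/(32\sqrt k)$ with probability greater than $\delta$.

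- The choice $\beta=1$, $A=1/2$ gives a bound of order $\min\{\sqrt d/N,1/\sqrt N\}$.
- The choice $p=1$, $A=\min\{1/2,\sigma\sqrt k\}$ gives a bound of order $\min\{\sigma\sqrt{k/N},1/\sqrt N\}$.

The larger of these is at least a constant times the minimum in (1). When $d>N$, the first choice already suffices.

*Confidence terms.* Let $k=1$ and $p\beta^2=L/(16N)$. Since $1-q\ge e^{-2q}$ for $0\le q\le1/2$, (16) gives $\Pr(\varphi=1)\ge\delta^{1/4}/4>\delta$. On this event the excess loss is at least $Ap\beta/2$.

- The choice $\beta=1$, $A=1/2$ gives $L/(64N)$.
- The choice $p=1$, $A=\sigma/2$ gives $\sigma\sqrt{L/N}/16$.

All four choices have $\sigma(w^*)\le\sigma$. The largest of the four bounds is at least $c_0\,r(\sigma,L)$. ∎

### G. Proof of Theorem 4

(a) In the family above, take $k=p=1$, $A=1/2$ and $\beta^2=L/(16N)$. For some $s$, the excess loss is at least $\sqrt{L/N}/16$ with probability greater than $\delta$. Replace each loss $(1-zw_1)/2$ by $z(s-w_1)/2$. This adds a constant to each client's loss. It therefore changes neither the excess loss of any model nor the output law of a level-blind learner. The new losses satisfy Assumption 1 and all vanish at $w^*$.

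(b) A spherical cap $\{x:\langle v,x\rangle>1/2\}$ has normalized measure at most $e^{-d/8}$. Greedy packing therefore gives a finite set $\mathcal V$ of at least $e^{d/8}$ unit vectors with pairwise inner products at most $1/2$.

A client draws $S\subset\mathcal V$ by including each vector independently with probability $p=\min\{1/2,d/(16N)\}$. Its loss is

$$f(w)=\max_{v\in S}\big(\langle v,w\rangle-1/2\big)_+,$$

with $f=0$ if $S$ is empty. The losses are nonnegative and vanish at $0$, so $0$ is optimal and has disparity zero.

Each $v\in\mathcal V$ is missed by all $N$ clients with probability $(1-p)^N\ge e^{-d/8}$, independently of the other vectors. So some $v$ is missed with probability at least $1-1/e$. Every training loss vanishes at this $v$, which therefore minimizes every listed objective. Its population loss is $F(v)=p/2$. ∎

## References

[1] Z. Wang, L. Wang, Y. Guo, Y.-J. A. Zhang, and X. Tang, "FedMABA: Towards fair federated learning through multi-armed bandits allocation," arXiv:2410.20141, 2024.

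[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] H. Yuan, W. Morningstar, L. Ning, and K. Singhal, "What do we mean by generalization in federated learning?" *ICLR*, 2022.

[4] T. Li, M. Sanjabi, A. Beirami, and V. Smith, "Fair resource allocation in federated learning," *ICLR*, 2020.

[5] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," *ICML*, 2019.

[6] B. Erraji, M. Perrot, and A. Bellet, "Loss gap parity for fairness in heterogeneous federated learning," arXiv:2603.29818, 2026.

[7] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," *COLT*, 2009.

[8] J. Duchi and H. Namkoong, "Variance-based regularization with convex objectives," *JMLR*, 2019.

[9] Y. Xu and A. Zeevi, "Towards problem-dependent optimal learning rates," *NeurIPS*, 2020.

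[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[12] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, 2005.

[13] I. Gibbs, J. J. Cherian, and E. J. Candès, "Conformal prediction with conditional guarantees," *J. R. Stat. Soc. B*, 2025.

[14] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," *FOCS*, 2023.

[15] E. Hazan and S. Kale, "Extracting certainty from uncertainty: Regret bounded by variation in costs," *Mach. Learn.*, 2010.

[16] J. Steinhardt and P. Liang, "Adaptivity and optimism: An improved exponentiated gradient algorithm," *ICML*, 2014.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.

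[18] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," *SODA*, 2020.

[19] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
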